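# Rigidity of Polynomial Functional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural functional network (NFN) that edits a trained model should return a function that depends only on the function it received. Polynomial layers were introduced to make equivariant NFNs more expressive, and we ask which edits their higher-order terms can carry out exactly. We answer this for ReLU networks of any depth with hidden widths at least two. On a bounded convex input domain, an equivariant polynomial map of the weight space that respects functional equivalence either returns only constant functions or has degree one. It acts on functions by $f\mapsto\alpha\circ f\circ\beta$, with $\alpha$ and $\beta$ affine. Equivariance can be replaced by the assumption that the edit distinguishes two constant functions. The description of the edit holds for all real-analytic maps, and under the latter assumption it extends to unbounded domains when there are at least two hidden layers. We also bound from below the size of the output network needed for a nonlinear edit. The bound is attained for one hidden layer.

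## 1. Introduction

Neural functional networks take the weights of another network as input (Navon et al., 2023; Zhou et al., 2023). One of their standard uses is editing: from the weights of a function $f$, they compute the weights of a transformed function $Tf$. The task is specified on functions, so two parametrizations of $f$ should lead to the same result.

Current designs approach this requirement through equivariance to neuron permutations and rescalings. Tran et al. (2024) determined the linear layers with this symmetry, which are very restricted. Vo et al. (2025) enlarged them to the polynomial layers of MAGEP-NFN, built from products of weight matrices called *stable polynomial terms*. However, ReLU networks have functional equivalences beyond this group, and it is not clear what the new terms can do while respecting all of them. We therefore ask: *which operators on functions are induced by polynomial maps of the weights?*

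The corresponding question for invariant layers is easy. A polynomial that depends only on the realized function can involve only the output bias, because on an open set of weights the last hidden layer is inactive. Every output bias occurs in a network computing zero, so the polynomial is constant. This argument fails for editing, since the output network has ReLUs of its own.

### 1.1. Contribution

We show that those ReLUs are only just sufficient to reproduce the nonsmoothness of the input network, so that none is available for further computation. Our results are as follows.

1. An analytic map of the weight space that respects functional equivalence and distinguishes two constants acts by affine pre- and post-composition. No equivariance is assumed.
2. If this map is polynomial and returns some nonconstant function, then it is a linear layer of Tran et al. (2024) followed by one fixed symmetry.
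3. On bounded domains, the hypothesis on constants is unnecessary for equivariant maps. Moreover, functional equivalence need only be respected outside a null set.
4. For larger output architectures, we bound the cost of a nonlinear edit. For example, with one hidden layer of width $n$, returning $\tanh f(x_0)$ takes exactly $2^n-1$ neurons.

### 1.2. Notations

We write $\sigma=\operatorname{ReLU}$ and $[n]=\{1,\dots,n\}$. The rows and columns of a matrix $W$ are $W_{j*}$ and $W_{*k}$. *Analytic* means real-analytic on the whole space.

**Organization.** Section 2 fixes the setting. Section 3 states the results, and Section 4 gives examples showing the role of the hypotheses. Section 5 discusses related work, and Section 6 concludes. The proofs are in the supplement.

## 2. Background: Weight Spaces and Functional Equivalence

Fix $L\ge2$ and widths $n_0,\dots,n_L$. The weight space $\mathcal U$ consists of the tuples $U=(W^{(i)},b^{(i)})_{i=1}^L$ with $W^{(i)}\in\mathbb R^{n_i\times n_{i-1}}$ and $b^{(i)}\in\mathbb R^{n_i}$. The preactivations are
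$$z^{(1)}=W^{(1)}x+b^{(1)},\qquad z^{(i)}=W^{(i)}\sigma(z^{(i-1)})+b^{(i)}.$$
The realized function $f_U=z^{(L)}$ is considered on a closed convex set $X\subseteq\mathbb R^{n_0}$ with nonempty interior. We write $U_c$ for the network whose only nonzero parameter is $b^{(L)}=c$.

**Standing assumptions.** All hidden widths $n_1,\dots,n_{L-1}$ are at least $2$. Either $X$ is bounded or $L\ge3$.

The group $G$ consists of the tuples $(g^{(i)})_{i=0}^L$ of monomial matrices with positive nonzero entries, where $g^{(0)}$ and $g^{(L)}$ are identities. It preserves $f_U$ and acts by
$$W^{(i)}\mapsto g^{(i)}W^{(i)}(g^{(i-1)})^{-1},\qquad b^{(i)}\mapsto g^{(i)}b^{(i)}.$$

**Definition 2.1 (Exact maps).** A map $E\colon\mathcal U\to\mathcal U$ is *exact* if
$$f_U=f_{U'}\quad\Longrightarrow\quad f_{E(U)}=f_{E(U')}.\tag{1}$$
It *distinguishes constants* if $f_{E(U_c)}\ne f_{E(U_{c'})}$ for some $c,c'$.

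Condition (1) is called functionality preservation by Tran et al. (2026). The second condition is mild: an image edit violates it only if it sends all flat images to the same image.

There is an evident family of exact maps. Let $\alpha(y)=Ay+a$ and $\beta(x)=Bx+e$ be affine maps of $\mathbb R^{n_L}$ and $\mathbb R^{n_0}$, with $\beta(X)\subseteq X$. Let $E_{\alpha,\beta}$ change only the outer layers:
$$(W^{(1)},b^{(1)})\mapsto(W^{(1)}B,\ b^{(1)}+W^{(1)}e),\qquad (W^{(L)},b^{(L)})\mapsto(AW^{(L)},\ Ab^{(L)}+a).$$
This is an equivariant linear layer with bias, as in Tran et al. (2024). It sends $f$ to $\alpha\circ f\circ\beta$.

## 3. Exact Polynomial Functional Networks

### 3.1. Masked stable terms

We use two families of stable terms from Vo et al. (2025):
$$[W]^{(s,t)}=W^{(s)}\cdots W^{(t+1)},\qquad [Wb]^{(s,t)(t)}=[W]^{(s,t)}b^{(t)}.$$

**Definition 3.1 (Masked stable terms).** A *pattern* is a tuple $\tau=(\tau_1,\dots,\tau_{L-1})$ with $\tau_i\subseteq[n_i]$. After setting to zero all parameters attached to hidden neurons outside $\tau$, put
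$$M_\tau=[W]^{(L,0)},\qquad C_\tau=b^{(L)}+\sum_{0<t<L}[Wb]^{(L,t)(t)},\qquad P_\tau(U,x)=M_\tau x+C_\tau .$$
A pattern is *reduced* if every layer below an empty layer is empty. We write $\mathcal T$ for the set of reduced patterns and $\varnothing$ for the empty pattern.

Emptying all layers below an empty layer does not change $P_\tau$, so reduced patterns suffice.

A *path* is a sequence $q=(q_\ell,\dots,q_{L-1})$ with $1\le\ell\le L-1$ and $q_i\in[n_i]$. It is *full* if $\ell=1$. We also regard paths as reduced patterns. For a path $q$ and a full path $p$, set
$$v_q=W^{(L)}_{*q_{L-1}}W^{(L-1)}_{q_{L-1}q_{L-2}}\cdots W^{(\ell+1)}_{q_{\ell+1}q_\ell},\qquad \mu_q=v_q\,b^{(\ell)}_{q_\ell},\qquad m_p=v_p\,W^{(1)}_{p_1*}.$$
The letter $p$ always denotes a full path.

**Proposition 3.2 (Masked terms are the pieces of the network).** *We have $f_U(x)=P_\tau(U,x)$ when $\tau$ is the pattern of positive preactivations at $x$. Moreover,*
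$$C_\tau=b^{(L)}+\sum_{q\subseteq\tau}\mu_q,\qquad M_\tau=\sum_{p\subseteq\tau}m_p.\tag{2}$$
*For any matrix $A\neq0$, the polynomials $AC_\tau$, $\tau\in\mathcal T$, are distinct. Their space $\mathcal R\subseteq\mathbb R^{\mathcal T}$ of linear relations does not depend on $A$, and the $P_\tau$ satisfy these relations. They include*
$$P_\tau-P_\varnothing=\sum_{j\in\tau_{L-1}}\big(P_{(\tau_1,\dots,\tau_{L-2},\{j\})}-P_\varnothing\big).\tag{3}$$

### 3.2. Classification of exact maps

**Theorem 3.3 (Exact edits are affine).** *Let $E\colon\mathcal U\to\mathcal U$ be analytic and exact, and suppose that it distinguishes constants. Then there are affine maps $\alpha,\beta$ with $\beta(X)\subseteq X$ such that*
$$f_{E(U)}=\alpha\circ f_U\circ\beta\qquad\text{for all }U\in\mathcal U.\tag{4}$$

Intuitively, $U\mapsto f_{E(U)}(x)$ has at most $|\mathcal T|$ analytic pieces, one for each pattern of the output network. Exactness forces a different piece for each pattern of the input network. The two lists must match, and the relations (3) then make the edit affine.

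The theorem covers NFNs of any depth and any number of internal channels whose activations are analytic, such as tanh, sine or GELU. For polynomial maps we can also identify the weights.

**Theorem 3.4 (Exact polynomial maps have degree one).** *In Theorem 3.3, suppose that $E$ is polynomial and that some $f_{E(U)}$ is nonconstant. Then there is a single $g\in G$ with $E(U)=g\,E_{\alpha,\beta}(U)$ for all $U$.*

**Theorem 3.5 (The equivariant case).** *Let $X$ be bounded. Every analytic, exact, $G$-equivariant map satisfies (4). If it is polynomial, then it returns only constant functions or has degree one.*

This applies to every composition of MAGEP layers with one input and one output channel. If the composition is exact and returns a nonconstant function, then all its higher-order terms cancel.

Symmetries of weight spaces are often studied only for generic weights. Doing so does not enlarge the class.

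**Proposition 3.6 (Null sets do not help).** *Let $X$ be bounded. Theorems 3.3–3.5 remain true if (1) is assumed only for $U,U'$ outside a fixed Lebesgue-null set.*

### 3.3. The cost of a nonlinear edit

Definition 2.1 also applies to maps into the weight space $\mathcal U'$ of another ReLU architecture with the same input and output dimensions. Let $K'$ be its number of paths. For one hidden layer, $K'$ is the width.

**Theorem 3.7.** *Let $E\colon\mathcal U\to\mathcal U'$ be analytic and exact. Suppose that, for some $x\in X$, we have $f_{E(U_c)}(x)=\psi(c)$ for all $c$ in a ball. Here $\psi\colon\mathbb R^{n_L}\to\mathbb R^{n_L}$ is analytic of degree $r\ge1$, with $r=\infty$ if it is not a polynomial. Then*
$$K'\ge\sum_{i=1}^{r}\binom{n_{L-1}}{i},\qquad\text{and}\qquad K'\ge\prod_{i=1}^{L-1}(2^{n_i}-1)\quad\text{if }r=\infty.$$
*For $L=2$, every such $\psi$ and every $x_0\in X$, the first bound is attained by an analytic map into a one-hidden-layer architecture that returns the constant function $\psi(f(x_0))$.*

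For instance, the normalization $f\mapsto f/\sqrt{1+|f(x_0)|^2}$ preserves the function class of every architecture. Yet an analytic NFN can perform it only by returning a network with exponentially many paths.

## 4. Examples

**4.1. One hidden layer on the whole space.** Let $L=2$, $X=\mathbb R^{n_0}$ and $e\neq0$. Then
$$[W]^{(2,0)}e=\lim_{t\to\infty}\frac{f(te)-f(-te)}{t}.$$
Adding this vector to $b^{(2)}$ is therefore an exact quadratic MAGEP layer. It fixes constants, so (4) would force $\alpha=\mathrm{id}$. But it moves the values of $v\sigma(wx)$ outside their original range when $v\ne0$ and $we<0$. The case excluded by our standing assumption on $X$ and $L$ is thus a real exception.

**4.2. Collapsing the constants.** On $X=\mathbb R^{n_0}$, deleting all biases sends $f$ to $\lim_{t\to\infty}f(t\,\cdot)/t$. This map is exact and equivariant, but does not satisfy (4). Hence Theorem 3.3 needs its hypothesis on constants, and Theorem 3.5 needs boundedness.

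**4.3. Constant outputs.** Let $L=2$ and $0\in X$. The quadratic layer
$$(W^{(1)},b^{(1)},W^{(2)},b^{(2)})\mapsto\big(0,\,-b^{(1)},\,W^{(2)},\,b^{(2)}+[Wb]^{(2,1)(1)}\big)$$
returns the constant $f(0)$. Hence Theorem 3.4 needs a nonconstant output.

**4.4. One extra neuron.** Take widths $(1,2,1)$ and $X=[0,1]$. Put $u_j=W^{(2)}_j\,(W^{(1)}_j,b^{(1)}_j)$ and $u^*=((3,-1),(3,-2))$. For small $\delta>0$, let
$$\chi(U)=\delta-\|(u_1,u_2)-u^*\|^2\,\|(u_2,u_1)-u^*\|^2 .$$
If $\chi(U)>0$, then $f_U$ has two interior kinks. They determine the $u_j$ of any network realizing $f_U$ up to order and sign. The number $f_U'(0)+f_U'(1)$, which is the sum of their first coordinates, fixes the signs. So $\sigma(\chi(U))$ depends only on $f_U$. With one extra neuron in the output network, a polynomial map therefore performs the nonaffine edit $f\mapsto f+\sigma(\chi)$, which fixes constants.

**4.5. ReLUs inside the NFN.** Adding $f_U(x_0)$ to $b^{(L)}$ is exact, equivariant, continuous and piecewise polynomial. It does not satisfy (4), so analyticity is needed.

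## 5. Related Work

**Functional Equivalence.** Equivalent parametrizations of ReLU networks were studied by Phuong & Lampert (2020) and Grigsby et al. (2023). Grillo & Montúfar (2026) showed that identifiable parameters fill an open set whenever the input and hidden widths are at least two. These works describe the fibers of $U\mapsto f_U$, and bear on the case $\alpha=\mathrm{id}$, $\beta=\mathrm{id}$ of Theorem 3.4. We classify maps that carry fibers into other fibers. The local symmetries of inactive and always-active neurons that we use are well known. So are path expansions and their relation to rescaling (Neyshabur et al., 2015; Stock & Gribonval, 2023).

**Equivariant Neural Functional Networks.** Scaling symmetry was incorporated by Kalogeropoulos et al. (2024), Tran et al. (2024) and Vo et al. (2025). Tran et al. (2026) formulate (1) and identify it with quasi-equivariance under a maximality hypothesis on the group. Every equivariant map is quasi-equivariant, so our results show how far apart the two conditions are for ReLU networks. The extension of polynomial scaling symmetry to sign changes, used for Theorem 3.5, is discussed by Hume et al. (2026).

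**Operators on Function Space.** The closest work is by Dayan et al. (2026). They prove that permutation-equivariant NFNs cannot approximate all function-space operators at a fixed architecture, and that large architectures restore universality. Their results concern approximation. Ours list the operators that can be realized exactly and, in the polynomial case, the maps that realize them. We know of no earlier classification of this kind.

## 6. Conclusion

Apart from the degenerate cases above, polynomial maps of a ReLU weight space perform no exact edit that a linear layer cannot perform. Further exact edits require a nonanalytic operation inside the NFN or a larger output network.

Our results do not bound approximation errors. They do not apply to NFNs that place ReLUs between polynomial layers, as implementations of MAGEP-NFN do, or to input networks with sine activations. Classifying exact maps in those two settings remains open.

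## References

- Dayan, A., Eitan, Y., Maron, H. On the expressive power of permutation-equivariant weight-space networks. arXiv:2602.01083, 2026.
- Grigsby, J. E., Lindsey, K., Rolnick, D. Hidden symmetries of ReLU networks. ICML, 2023.
- Grillo, M., Montúfar, G. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- Hume, J., Bamberger, J., Bronstein, M. Symmetry slippage in equivariant ML: creation, computation, and corrections. arXiv:2611.36912, 2026.
- Kalogeropoulos, I., Bouritsas, G., Panagakis, Y. Scale equivariant graph metanetworks. NeurIPS, 2024.
- Navon, A., et al. Equivariant architectures for learning in deep weight spaces. ICML, 2023.
- Neyshabur, B., Salakhutdinov, R., Srebro, N. Path-SGD: path-normalized optimization in deep neural networks. NeurIPS, 2015.
- Phuong, M., Lampert, C. Functional vs. parametric equivalence of ReLU networks. ICLR, 2020.
- Stock, P., Gribonval, R. An embedding of ReLU networks and an analysis of their identifiability. *Constructive Approximation*, 2023.
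- Tran, V.-H., et al. Monomial matrix group equivariant neural functional networks. NeurIPS, 2024.
- Tran, V.-H., Nguyen, A., Guérand, B., Vo, T. N., Nguyen, T. M. Quasi-equivariant metanetworks. arXiv:2604.23720, 2026.
- Vo, T. N., et al. Equivariant polynomial functional networks. ICML, 2025. arXiv:2410.04213.
- Zhou, A., et al. Permutation equivariant neural functionals. NeurIPS, 2023.

# Supplement to "Rigidity of Polynomial Functional Networks"

## A. Preliminaries

Call $F\colon\mathcal U\to\mathbb R^{n_L}$ *functional* if it is continuous and $F(U)$ depends only on $f_U$. Let $\mathcal U_0=\{W^{(1)}=0\}$, and let $\bar U$ be $U$ with $W^{(1)}$ set to zero. Networks in $\mathcal U_0$ compute constants.

For $\tau\in\mathcal T$, define an open set $\Omega_\tau\subseteq\mathcal U$ as follows. The bias of each hidden neuron is positive if the neuron is in $\tau$, and negative otherwise. In layers $i\ge2$, its incoming weights have the same strict sign. If $X$ is bounded, each first-layer preactivation is also required to have that strict sign throughout $X$.

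On $\Omega_\tau$, hidden layers $i\ge2$ have pattern $\tau_i$ throughout $X$, and so does layer $1$ if $X$ is bounded. By the standing assumptions, this always includes layer $L-1$. The set $\Omega_\tau\cap\mathcal U_0$ is nonempty and places no restriction on $W^{(L)},b^{(L)}$. On it, $f_U=C_\tau(U)$.

### A.1. Proof of Proposition 3.2

The first statement and (2) follow by expanding the products. The polynomials $Ab^{(L)}$ and $A\mu_q$ are nonzero and share no monomials. Hence
$$\mathcal R=\Big\{\lambda:\ \sum_\tau\lambda_\tau=0,\ \ \sum_{\tau\supseteq q}\lambda_\tau=0\text{ for every path }q\Big\}.$$
By (2), these relations hold for the $P_\tau$. Distinct reduced patterns contain distinct sets of paths, so the $AC_\tau$ are distinct. Sorting paths by their last neuron gives (3). ∎

### A.2. Selections and continuation

A continuous map $F$ is a *selection* of finitely many continuous maps $R_i$ if $F(U)\in\{R_i(U)\}_i$ for every $U$.

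**Lemma A.1.** *Let $F$ be a selection of the $R_i$.*

1. *Every nonempty open set contains a nonempty open set on which $F$ equals one $R_i$.*
2. *If all $R_i$ are constant on a connected set, so is $F$.*
3. *Near a point $U$, $F$ is a selection of those $R_i$ with $R_i(U)=F(U)$.*

*Proof.* The sets $\{F=R_i\}$ form a finite closed cover, which gives parts 1 and 3. A continuous map with finitely many values on a connected set is constant. ∎

**Lemma A.2.** *Let $F$ be functional, and let an analytic map $R$ equal $F$ on a nonempty open set $O$. Let $\gamma_s(U)$ be analytic in $(s,U)\in\mathbb R\times\mathcal U$, with $\gamma_0=\mathrm{id}$. Suppose that $f_{\gamma_s(U)}=f_U$ whenever $U,\gamma_s(U)\in O$. Then $R\circ\gamma_s=R$ for all $s$.*

*Proof.* This analytic identity holds on a nonempty open set of pairs $(s,U)$. ∎

### A.3. Additive pieces are linear in the paths

**Lemma A.3.** *Let $F$ be functional. For $S\subseteq[n_{L-1}]$, let $R_S$ be analytic and equal to $F$ on a nonempty open set $O_S$. Suppose that, on $O_S\times X$, $z^{(L-1)}_j$ is positive for $j\in S$ and negative otherwise. If*
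$$R_S-R_\varnothing=\sum_{j\in S}(R_{\{j\}}-R_\varnothing)\quad\text{for all }S,$$
*then $R_S(U)=R_S(\bar U)+\sum_p\Lambda_{S,p}(m_p)$ for some linear maps $\Lambda_{S,p}\colon\mathbb R^{n_L\times n_0}\to\mathbb R^{n_L}$.*

*Proof.* Write $c=b^{(L)}$ and $v_j=W^{(L)}_{*j}$. Let $\theta_j$ collect the incoming weights and the bias $b_j$ of neuron $j$ in layer $L-1$. On $O_S$ we have $f_U=c+\sum_{j\in S}v_jz^{(L-1)}_j$. We apply Lemma A.2 repeatedly.

First, $R_\varnothing$ depends only on $c$, and $H_j=R_{\{j\}}-R_\varnothing$ does not involve $v_k$ or $\theta_k$ for $k\ne j$. Fix $k\neq j$. The *shift*
$$(b_k,c)\mapsto(b_k+s,\ c-sv_k)$$
preserves $R_{\{j,k\}}$ and $R_{\{k\}}$, hence their difference $H_j$. Since $v_k$ is arbitrary, $H_j$ does not involve $c$.

The *shear*
$$(\theta_j,v_k)\mapsto(\theta_j+s\theta_k,\ v_k-sv_j)$$
preserves $H_j+H_k$. Suppressing the lower layers, this says
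$$H_k(v_k,\theta_k)-H_k(v_k-sv_j,\theta_k)=H_j(v_j,\theta_j+s\theta_k)-H_j(v_j,\theta_j).$$
The right side does not involve $v_k$, so $H_k$ is affine in $v_k$.

Finally, $H_k$ is invariant under positive rescaling of each hidden neuron. Each monomial of its Taylor series at $0$ therefore has, at every hidden neuron, the same degree in the incoming parameters as in the outgoing weights. Its degree in $W^{(L)}$ is at most one. Descending through the layers, the monomial is $1$, an entry of some $\mu_q$, or an entry of some $m_p$. The series is thus a polynomial, which equals $H_k$ everywhere. Only the entries of the $m_p$ involve $W^{(1)}$. ∎

## B. A Single Output Value

**Lemma B.1.** *Let $F$ be functional and a selection of analytic maps. Suppose that $F(U_c)=\psi(c)$ on a ball, with $\psi$ analytic. Then, for every $\tau\in\mathcal T$, one of these maps restricts to $\psi\circ C_\tau$ on $\mathcal U_0$.*

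*Moreover, there are distinct reals $s_\tau$ and a family in $\mathcal U_0$, parametrized by $c,v\in\mathbb R^{n_L}$, on which $C_\tau=c+s_\tau v$ for all $\tau$.*

*Proof.* We have $F=\psi\circ C_\tau$ on the nonempty open subset of $\Omega_\tau\cap\mathcal U_0$ where $C_\tau$ lies in the ball. Apply Lemma A.1(1) within $\mathcal U_0$, and then the identity theorem.

Write $C_\tau=b^{(L)}+W^{(L)}\eta_\tau$. The $\eta_\tau$ are distinct polynomials in the other parameters. Fix these parameters and a row vector $\omega$ so that the numbers $s_\tau=\omega\eta_\tau$ are distinct. Then take $W^{(L)}=v\omega$ and $b^{(L)}=c$. ∎

**Proposition B.2.** *Let $F$ be functional and a selection of analytic maps $(Q_\tau)_{\tau\in\mathcal T}$ satisfying the relations $\mathcal R$. Suppose that $c\mapsto F(U_c)$ is nonconstant. Then there are $A\ne0$, $a$, $y\in X$ and a permutation $\pi$ of $\mathcal T$ such that*
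$$Q_{\pi\tau}(U)=AP_\tau(U,y)+a,\qquad F(U)=Af_U(y)+a.$$

*Proof.* **Step 1: matching the pieces.** The map $c\mapsto F(U_c)$ equals a nonconstant analytic map $\psi$ on some ball. Otherwise Lemma A.1(1) would give it finitely many values on a dense set, making it constant.

By Lemma B.1, for each $\tau$ there is an index $\pi\tau$ such that $R_\tau:=Q_{\pi\tau}$ restricts to $\psi\circ C_\tau$ on $\mathcal U_0$. The maps $\psi(c+s_\tau v)$ have distinct derivatives $s_\tau D\psi(c)$ at $v=0$. Hence $\pi$ is injective, and therefore a permutation.

Relation (3) with $|\tau_{L-1}|=2$ involves four distinct indices. Applied to the $Q_\tau$, it gives four distinct numbers with
$$\psi(c+s_1v)+\psi(c+s_2v)=\psi(c+s_3v)+\psi(c+s_4v).$$
The first-order terms in $v$ give $s_1+s_2=s_3+s_4$. If $D^2\psi\not\equiv0$, the second-order terms give $s_1^2+s_2^2=s_3^2+s_4^2$. This forces $\{s_1,s_2\}=\{s_3,s_4\}$, a contradiction. Thus $\psi(c)=Ac+a$ with $A\ne0$.

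All pieces equal $Ac+a$ at $U_c$. Hence
$$F(U)=Af_U+a\qquad\text{on }\mathcal U_0.\tag{5}$$

The space of relations among the $R_\tau$ has dimension at least $\dim\mathcal R$, because they are a reordering of the $Q_\tau$. Restriction to $\mathcal U_0$ shows that it is contained in $\mathcal R$. It therefore equals $\mathcal R$, and the $R_\tau$ satisfy (3).

Call $U\in\mathcal U_0$ *regular* if the values $AC_\tau(U)$ are distinct. Regular points are open and dense in $\mathcal U_0$. By (5) and Lemma A.1(3), $F=R_\tau$ on a neighborhood in $\mathcal U$ of each regular point of $\Omega_\tau$. Apply Lemma A.3 to the maps $R_{(\tau_1,\dots,\tau_{L-2},S)}$, using $R_\varnothing$ when $S$ is empty. This gives
$$R_\tau=a+AC_\tau+\sum_p\Lambda_{\tau,p}(m_p).\tag{6}$$

**Step 2: comparing the coefficients.** Let $N=N(c,v,w,b)$ be the following network supported on the path $(1,\dots,1)$. Its first preactivation is $wx+b$, its inner weights on the path are $1$, its outgoing vector is $v$, and its output bias is $c$. All other parameters vanish. It computes $c+v\sigma(wx+b)$.

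By (6), each $R_\tau(N)-Ac-a$ is independent of $c$ and bilinear in $v$ and $(w,b)$. By Lemma A.1(2),
$$h(v,w,b):=F(N)-Ac-a$$
is independent of $c$ and positively homogeneous in $(w,b)$. It vanishes at $v=0$. Let $\Gamma_\pm(v,w)$ be the right derivative of $s\mapsto h(v,sw,\pm1)$ at $0$, where it exists.

Take a regular $U\in\Omega_\tau\cap\mathcal U_0$ and $k\in[n_1]$. Obtain $U^w$ by setting row $k$ of $W^{(1)}$ to a small vector $w$. Then
$$f_{U^w}=c'+V_{\tau,k}\,\sigma(wx+b^{(1)}_k).$$
Here $c'$ is independent of $w$, and $V_{\tau,k}$ is the sum of the $v_p$ with $p_1=k$ and $p_i\in\tau_i$ for all $i\ge2$. Comparing $U^w$ with $N(c',V_{\tau,k},w,b^{(1)}_k)$ and using (6), we get
$$\sum_{p:\,p_1=k}\Lambda_{\tau,p}(v_pw)=\Gamma_\pm(V_{\tau,k},w),\tag{7}$$
with sign $+$ exactly when $k\in\tau_1$.

If one of $\tau_2,\dots,\tau_{L-1}$ is empty, then $V_{\tau,k}=0$ and both sides vanish. Otherwise $V_{\tau,k}$ is $W^{(L)}$ times a nonzero vector depending only on the inner weights. It is then a continuous open surjection from $\Omega_\tau\cap\mathcal U_0$ onto $\mathbb R^{n_L}$.

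Apply (7) first to the pattern $\tau=(1,\dots,1)$, with $k=1$ and $k=2$. By Lemma A.2, $R_\tau$ does not involve the inactive neurons of layers $i\geq 2$. So only the path $(k,1,\dots,1)$ contributes. There are thus linear maps $\Lambda_\pm$ with $\Gamma_\pm(v,w)=\Lambda_\pm(vw)$ for all $v$ in a dense open set.

For general $\tau$, the left side of (7) now equals $\Lambda_\pm(V_{\tau,k}w)$ on a nonempty open subset of $\mathcal U_0$, and hence identically. Therefore
$$R_\tau=a+AC_\tau+\Lambda_+(M_\tau)+\sum_{k\notin\tau_1}\Lambda_-\big(V_{\tau,k}W^{(1)}_{k*}\big).\tag{8}$$

**Step 3: $\Lambda_-=0$.** If $X$ is bounded, then $\sigma(wx-1)=0$ on $X$ for small $w$. So $h(v,w,-1)=0$ for such $w$.

If $L\ge3$, use the identity $\sigma(wx-1)=\sigma(\sigma(wx)-1)$ to realize $c+v\sigma(wx-1)$ with the bias $-1$ in the second layer. Evaluating (8) on this network gives
$$h(v,w,-1)\in\{0,\ -Av+\Lambda_+(vw),\ -Av+\Lambda_-(vw)\}.$$
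By (5), $h(v,0,-1)=0$. If $Av\ne0$, continuity gives $h(v,w,-1)=0$ for small $w$.

In both cases $\Gamma_-(v,\cdot)=0$ on a dense open set of $v$, so $\Lambda_-=0$.

**Step 4: the evaluation point.** Put $\ell_v(w,b)=bAv+\Lambda_+(vw)$. By (8), $h$ is a selection of $0$ and $\ell_v$. Fix $v$ with $Av\neq0$. Off $\ker\ell_v$ the choice is locally constant. By (5), it is $\ell_v$ at $(0,1)$ and $0$ at $(0,-1)$. So $\ker\ell_v$ disconnects the space and must be a hyperplane. Consequently there is $y_v\in\mathbb R^{n_0}$ with
$$\Lambda_+(vw)=(wy_v)Av,\qquad h(v,w,b)=\sigma(wy_v+b)Av.\tag{9}$$

We claim that $\Lambda_+(v_0w)=0$ whenever $Av_0=0$. Suppose not. Then the choice between $0$ and $\ell_v(w,0)$ is constant for $v$ near $v_0$, so $wy_v$ has constant sign there. Take $v=v_0+sv_1$ with $Av_1\neq0$. As $s\to0$,
$$s\,(wy_v)\,Av_1\longrightarrow\Lambda_+(v_0w)\ne0.$$
So $wy_v$ changes sign with $s$, a contradiction.

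For fixed $w$, the map $Av\mapsto\Lambda_+(vw)$ is therefore well defined and linear on the image of $A$. By (9), every nonzero vector is an eigenvector, so the map is scalar. Hence $y_v=y$ is independent of $v$, and (8) becomes $R_\tau=AP_\tau(\cdot,y)+a$.

If $y\notin X$, some affine function $wx+b$ is negative on $X$ and positive at $y$. Then $N$ computes the constant $c$, so $h=0$, contrary to (9). Thus $y\in X$.

**Step 5: the selection.** For $0\le s\le1$, replace $(W^{(1)},b^{(1)})$ by
$$\big(sW^{(1)},\ b^{(1)}+(1-s)W^{(1)}y\big).$$
Every $P_\tau(\cdot,y)$ is constant along this segment, so $F$ is too. At $s=0$ the network lies in $\mathcal U_0$ and computes the constant $f_U(y)$. Now apply (5). ∎

## C. Exact Layers

For $x\in X$, put
$$F_x(U)=f_{E(U)}(x),\qquad Q_{\tau,x}(U)=P_\tau(E(U),x).$$
If $E$ is analytic and exact, then $F_x$ is functional and is a selection of the analytic maps $Q_{\tau,x}$. When $E$ maps $\mathcal U$ to itself, these satisfy the relations $\mathcal R$.

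### C.1. Proof of Theorem 3.3

The points $x$ for which $F_x(U_c)$ depends on $c$ form a nonempty relatively open subset of $X$, which contains a ball. At each of them, Proposition B.2 gives $A_x,a_x,y_x,\pi_x$. The output bias of $E(U_c)$ is $Q_{\varnothing,x}(U_c)=A_xc+a_x$. So $A_x=A$ and $a_x=a$ do not depend on $x$.

A ball is not covered by finitely many hyperplanes. Hence one permutation $\pi$ occurs at $n_0+1$ affinely independent points. Let $\beta$ be the affine map with $\beta(x)=y_x$ at these points. Then
$$P_{\pi\tau}(E(U),x)=AP_\tau(U,\beta(x))+a\tag{10}$$
holds at these points. Both sides are affine in $x$, so it holds for all $x$.

In particular, $F_x(U_c)=Ac+a$ for every $x\in X$, so Proposition B.2 applies at every $x\in X$. Compare its conclusion with (10). Restriction to $\mathcal U_0$ gives $\pi_x=\pi$. Then $AM_\tau\,(y_x-\beta(x))\equiv0$ for all $\tau$, so $\beta(x)=y_x\in X$. This proves (4). ∎

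### C.2. Proof of Theorem 3.4

The hypotheses give $A\ne0$ and $B\ne0$. A prime will denote evaluation at $E(U)$, and a circle evaluation at $E_{\alpha,\beta}(U)$. Then (10) reads $P'_{\pi\tau}=P^\circ_\tau$, and these polynomials are distinct.

**The permutation $\pi$ relabels neurons.** The polynomials $m^\circ_p=Am_pB$ are nonzero and share no monomials, so they are linearly independent. The sets $\{M'_\tau\}$ and $\{M^\circ_\tau\}$ coincide. By counting dimensions, the $m'_p$ are also independent. Consider the convex cone generated by this set. Its nonzero members on extreme rays are exactly the $m_p^\circ$, and also exactly the $m'_p$. So $\pi$ permutes the full paths, with $m'_{\pi p}=m^\circ_p$.

Suppose that $p$ and $\tilde p$ differ only in layer $\ell$. The pattern $p\cup\tilde p$ contains exactly these two full paths. So $\pi(p\cup\tilde p)$ contains exactly the full paths $\pi p$ and $\pi\tilde p$, which must differ in a single layer $\ell'$. Write $p_{>\ell}$ for the possibly empty part of $p$ above layer $\ell$. The identity
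$$P_p+P_{\tilde p}-P_{p\cup\tilde p}=P_{p_{>\ell}}$$
gives $\pi(p_{>\ell})=(\pi p)_{>\ell'}$.

Since $n_\ell\ge2$, this reasoning applies to every full path extending $p_{>\ell}$. So $\pi$ maps these $n_1\cdots n_\ell$ extensions into the $n_1\cdots n_{\ell'}$ extensions of $\pi(p_{>\ell})$. Hence $\ell\le\ell'$, and the same argument for $\pi^{-1}$ gives equality.

Changing one coordinate of $p$ therefore changes only that coordinate of $\pi p$. So $\pi$ acts on full paths by one permutation in each hidden layer. It acts in the same way on their tails, and fixes $\varnothing$. After composing $E$ with a fixed permutation in $G$, we may assume that $\pi$ fixes all paths. By (2),
$$b'^{(L)}=b^{\circ(L)},\qquad\mu'_q=\mu^\circ_q,\qquad m'_p=m^\circ_p.\tag{11}$$
In particular, $P'_\tau=P^\circ_\tau$ for every $\tau$.

**The remaining rescaling is constant.** For each hidden neuron, define the rational function $d^{(i)}_j=b'^{(i)}_j/b^{\circ(i)}_j$. It is nonzero by (11). For paths $q$ starting at this neuron, (11) gives $v'_q=v_q^\circ/d^{(i)}_j$. Comparing paths with their tails, and using $m'_p=m_p^\circ$ for the first layer, we obtain
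$$W'^{(i)}_{jk}=\frac{d^{(i)}_j}{d^{(i-1)}_k}\,W^{\circ(i)}_{jk},\qquad\text{where } d^{(0)}=d^{(L)}=1.$$
It remains to show that each $d^{(i)}_j$ is a positive constant.

Fix a hidden neuron $(i,j)$ and a path $q$ starting there. A nonzero entry of $\mu^\circ_q$ is a product of linear forms in disjoint sets of variables. These forms are $b^{\circ(i)}_j$, the inner weights along $q$, and an entry of $AW^{(L)}$. The polynomial $b'^{(i)}_j$ divides this product. By unique factorization, $d^{(i)}_j$ is a constant times a product of these forms with exponents in $\{-1,0,1\}$.

All these forms vanish at the network $U_*$ with zero weight matrices, $b^{(i)}_j=0$, and all other biases equal to $1$. Fix $x\in X$. For $U$ near $U_*$, every hidden layer of $E_{\alpha,\beta}(U)$ has an active neuron at $x$. For a dense set of such $U$, its hidden preactivations are nonzero, the values $P^\circ_\tau$ are distinct, and all the $d$'s are finite and nonzero.

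For these $U$, (4) forces $E(U)$ and $E_{\alpha,\beta}(U)$ to have the same reduced activation pattern at $x$. No layer is empty, so their activation patterns agree. Induction on the layers shows that each hidden preactivation satisfies $z'=d\,z^\circ$, with $d>0$.

A nonconstant product of the form above takes both signs on open sets arbitrarily close to $U_*$. So $d^{(i)}_j$ is a positive constant. ∎

### C.3. Proof of Theorem 3.5

If $E$ distinguishes constants, apply Theorems 3.3 and 3.4. Assume that it does not. Fix $x\in X$, drop it from the notation, and let $a$ be the value of $F$ on $\mathcal U_0$. We show that $F\equiv a$.

Each homogeneous Taylor component of $E$ at $0$ commutes with positive diagonal rescalings. This is an identity of Laurent polynomials in the scaling factors, so it also holds for negative factors. By the identity theorem, $E(\epsilon U)=\epsilon E(U)$ for every choice $\epsilon$ of signs on the hidden neurons.

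Fix a pattern $\rho$. Let $\zeta_{ij}(U)$ be the preactivation of hidden neuron $(i,j)$ in $E(U)$ at $x$, computed with the ReLU of each layer $k<i$ replaced by projection onto the coordinates in $\rho_k$. It is analytic, and
$$\zeta_{ij}(\epsilon U)=\epsilon_{ij}\zeta_{ij}(U),\qquad Q_\rho(\epsilon U)=Q_\rho(U).$$
We have $F(U)=Q_\rho(U)$ whenever
$$\zeta_{ij}(U)\ge0\ \text{ for }j\in\rho_i,\qquad\zeta_{ij}(U)\le0\ \text{ for }j\notin\rho_i.\tag{12}$$
Every $U$ satisfies (12) after a sign change, and sign changes preserve $\mathcal U_0$. Hence $Q_\rho=a$ on $\mathcal U_0$.

Take a small ball around the network with zero weight matrices and unit biases. Since $X$ is bounded, no hidden preactivation of any $\epsilon U$ vanishes on $X$ for $U$ in this ball. Pass to a ball $O$ inside it on which no $\zeta_{ij}$ changes sign. After applying a sign change to $O$, we may assume that (12) holds for $i<L-1$. We may also assume that the last hidden preactivations of every $U\in O$ are negative on $X$.

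Let $J$ be the set of $j$ with $\zeta_{L-1,j}\ge0$ on $O$. For $S\subseteq[n_{L-1}]$, obtain $O_S$ from $O$ by changing the signs of the neurons in $S$. On $O_S$, the input has last hidden pattern $S$, and $F$ equals
$$R_S:=Q_{(\rho_1,\dots,\rho_{L-2},\,J\triangle S)}.$$
By (2), $R_S$ is affine in the indicator vector of $S$. So Lemma A.3 applies, and for $S=J\triangle\rho_{L-1}$ it gives $Q_\rho=a+\sum_p\Lambda_p(m_p)$.

Thus no $Q_\rho$ depends on any bias. By Lemma A.1(2), neither does $F$. Making the last hidden biases sufficiently negative turns $f_U$ into a constant on $X$. Hence $F\equiv a$.

It follows that $f_{E(U)}=f_{E(0)}$ for all $U$. The network $E(0)$ is fixed by all rescalings, so only its output bias can be nonzero. Therefore (4) holds with $A=0$. ∎

### C.4. Proof of Proposition 3.6

Let $\gamma$ be a diffeomorphism of $\mathcal U$ that preserves $f_U$ on an open set $O$. Then $F_x\circ\gamma=F_x$ almost everywhere on $O$, and by continuity on its closure. This covers every use of Lemma A.2.

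It also shows that $F_x$ is invariant under $G$ and under the following moves in any hidden layer $i$. All inequalities are required on $X$.

- Delete a neuron with $z_j\le0$, by setting all its parameters to zero.
- Shift $z_j$ to $z_j+s$, when both are nonnegative, subtracting $sW^{(i+1)}_{*j}$ from $b^{(i+1)}$.
- Shear $z_j$ to $z_j+sz_k$, when both of these and $z_k$ are nonnegative, subtracting $sW^{(i+1)}_{*j}$ from $W^{(i+1)}_{*k}$.

Indeed, each move is given by a translation or an invertible linear map. Its inequalities, before and after the move, can be made strict by an arbitrarily small change of biases. A neuron with zero outgoing weights can also be deleted, as a limit of rescalings.

For bounded $X$, the remaining uses of exactness in the proofs of Theorems 3.3–3.5 compare the following pairs:

1. a network with nonpositive last hidden layer and the corresponding $U_c$;
2. a network in $\mathcal U_0$ and the corresponding $U_c$;
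3. $U^w$ and $N(c',V_{\tau,k},w,b^{(1)}_k)$ in Step 2 of Proposition B.2.

Deletions suffice for case 1. In cases 2 and 3, every hidden preactivation has one weak sign on $X$ and has the form $\lambda\,wx+t$.

Process the layers upward. Delete the nonpositive neurons. After raising biases by shifts, use shears to make all remaining neurons constant except at most one, whose slope is left unchanged. Shift the constant neurons to zero and delete them. These moves do not change later preactivations. Finally, going downward, delete neurons with zero outgoing weights.

If the function is a constant $c$, the result is $U_c$. Otherwise we are in case 3, and each network reduces to a single path with preactivations $\lambda_iwx+t_i$. All $\lambda_i$ are positive, by the definitions of $\Omega_\tau$ and $N$. Using $G$ and shifts, we make the hidden parameters of the two networks equal. Their output layers then agree, because they compute the same function. ∎

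## D. Larger Output Networks

### D.1. The lower bounds in Theorem 3.7

By (2) for the output architecture, the pieces $Q_{\tau,x}$ span a space of dimension at most $K'+1$. By Lemma B.1, their restrictions to $\mathcal U_0$ include $\psi\circ C_\tau$ for every reduced input pattern $\tau$.

Restrict further to networks with $W^{(i)}=0$ for $i<L$ and $b^{(L-1)}=(1,\dots,1)$. Write $v_j=W^{(L)}_{*j}$ and $c=b^{(L)}$. The span then contains
$$\Delta_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\psi\Big(c+\sum_{j\in S'}v_j\Big),\qquad S\subseteq[n_{L-1}].$$
For $|S|\le r$ this map is nonzero, because its term multilinear in $(v_j)_{j\in S}$ is $D^{|S|}\psi(c)$. It does not involve the other $v_j$, and it vanishes if $v_j=0$ for some $j\in S$.

These maps are independent. Given a nontrivial relation, take a minimal $S$ occurring in it and set $v_j=0$ for $j\notin S$; only $\Delta_S$ survives. Counting the sets with $|S|\le r$ gives the first bound.

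If $r=\infty$, no derivative of $\psi$ vanishes identically. A relation $\sum_\tau\lambda_\tau\psi(c+s_\tau v)=0$ then gives $\sum_\tau\lambda_\tau s_\tau^k=0$ for every $k\ge0$. The $s_\tau$ are distinct, so $\lambda=0$ by the Vandermonde determinant. Hence
$$K'+1\ge|\mathcal T|\ge1+\prod_{i=1}^{L-1}(2^{n_i}-1).\qquad ∎$$

### D.2. The matching construction

Let $L=2$ and $z=W^{(1)}x_0+b^{(1)}$. For $t\in\mathbb R^{n_1}$, write $t^S=\prod_{j\in S}t_j$. Separating even and odd parts in each $t_j$ gives
$$\psi\big(b^{(2)}+\tfrac12W^{(2)}(z+t)\big)=\sum_{S\subseteq[n_1]}t^S\,g_S(U,t).$$
Each $g_S$ is analytic and even in every $t_j$, and $g_S=0$ for $|S|>r$. Substituting $t_j=|z_j|$ yields
$$\psi(f_U(x_0))=g_\varnothing(U,z)+\sum_{1\le|S|\le r}\big(2\sigma(z^S)-z^S\big)\,g_S(U,z).$$
Use one hidden neuron for each $S$ in this sum, with zero input weights, bias $z^S$ and outgoing vector $2g_S(U,z)$. Put the remaining terms in the output bias. This map is analytic and exact, and its output network has width $\sum_{i=1}^r\binom{n_1}{i}$. ∎
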